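# Line-independent control of AC islanded microgrids is worst-case optimal among decentralized linear designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that ignoring the power lines costs nothing in worst-case $H_\infty$ performance when decentralized linear time-invariant (LTI) controllers are designed for AC Islanded microGrids (ImGs). We consider balanced networks of RL lines and shunt capacitors, of any size and topology, and finitely many types of Distributed Generation Units (DGUs) with strictly passive hardware. The specification is any local one that includes sensor noise and control effort. We prove that one controller per DGU type can guarantee, on all these networks, the same optimal performance level as decentralized controllers of any order tuned individually on a complete model of each network. We then compute this level asymptotically for identical DGUs with RLC filters and resistive local loads. If voltage errors have weight $\kappa\to\infty$, a line-independent controller stays within a factor $(16/\pi^4+o(1))\log^2\kappa$ of the clairvoyant centralized optimum, for every network and load profile. In the worst case, no decentralized LTI design improves this factor, whereas centralized causal controllers can approach the bound $4+2\sqrt2$.

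## 1 Introduction

Voltage and frequency in an AC ImG are set by the local controllers of its DGUs, which interact through power lines. Since DGUs and lines come and go, one would like to design these controllers with little information about the network.

Decentralized designs can be ordered by how much information they use. At one end, all controllers are tuned together on a complete model [2]. The Plug-and-Play (PnP) method of [3] needs the lines adjacent to each DGU. At the other end, Tucci and Ferrari-Trecate [1] showed that stability requires no line data at all. Later work has treated dynamic lines and nonlinear loads [4], developed more flexible local certificates [5, 6, 7], studied the information that certificates discard [8], and added performance-oriented control layers [9].

These results leave open what line-independence costs. A designer who knows the network can place controller dynamics at its resonances. Such a designer can also give different controllers to identical DGUs, and this kind of mistuning is known to help in vehicle platoons [10]. Since decentralized synthesis is nonconvex, the usual minimax and symmetrization arguments do not apply.

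In this paper, we prove that these freedoms are worth nothing in the worst case over networks. For local $H_\infty$ specifications $J$ satisfying Assumptions 1 and 2 below, Theorem 1 states that
$$\inf_{\text{one LTI controller per DGU type}}\ \sup_{\text{networks}}J\;=\;\sup_{\text{networks}}\ \inf_{\text{decentralized LTI controllers}}J .$$
The common value is that of a design problem for single DGUs, coupled only through one scalar function of frequency. Consequently, every performance limit proved for this small problem holds for all decentralized LTI designs.

We use this reduction to find the asymptotically sharp price of decentralization for the DGU of [1] with a resistive local load (Theorem 2). The price is unbounded as voltage regulation is tightened. Knowledge of the lines does not reduce it, while knowledge combined with communication makes it bounded.

The lower bounds use large networks that have shunt capacitors and buses without DGUs. We do not claim them for a prescribed network, for networks of RL lines only, or for nonlinear or time-varying controllers.

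The closest earlier work concerns design with limited model information. Competitive ratios for fully actuated discrete-time systems are obtained in [11, 12], and $H_\infty$ designs with different amounts of model information are compared numerically in [13]. Pates [14] finds simple optimal controllers for particular problems on passive networks with collocated inputs and outputs. Comparison with a clairvoyant controller is studied in [15] for a known plant and a centralized controller. To our knowledge, the equality above is new. Its proof borrows the effective-medium idea from the physics of disordered systems [16] and the use of spectral radii and multipliers from structured singular value theory [17]. Section 4 uses the chordal geometry of $H_\infty$ loop shaping [18] and a gain–phase argument in the style of Bode.

Section 2 introduces the model. Section 3 presents the local design problem and the main theorem, which is proved in the Appendix. Section 4 computes the price of decentralization.

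**Notation and basic definitions.** The open right half-plane is $\mathbb C_+$, and $H_\infty$ denotes the bounded analytic matrix functions on it. The identity is $\mathbb I$, and $\operatorname{He}A=(A+A^*)/2$. The spectral norm, Frobenius norm and spectral radius are $\|A\|$, $\|A\|_F$ and $\operatorname{spr}A$. A contraction is a matrix of norm at most one. We set $F^\#(s)=\overline{F(\bar s)}$, with entrywise conjugation.

## 2 Microgrid model

### 2.1 DGUs, network and controllers

As in [1], electrical parameters are balanced and all DGUs share a $dq$ frame rotating at speed $\omega_0>0$. Signals are per-unit deviations from an operating point, written in the complex form $V=V^d+\mathrm iV^q$. We put $p=s+\mathrm i\omega_0$. The DGU of [1], with a local load conductance $G>0$, is
$$(R_t+L_tp)I_t=u-V,\qquad (C_tp+G)V=I_t-I_L-I_{\rm net}.\tag{1}$$
Here $u$ is the converter voltage, $V$ the voltage at the Point of Common Coupling (PCC), $I_L$ an unknown load current, and $I_{\rm net}$ the current sent into the network.

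More generally, we allow $m$ DGU types. Type $k$ consists of a capacitor $C_k>0$ at the PCC and an asymptotically stable, finite-dimensional, complex-linear system:
$$\begin{bmatrix}z\\ y\\ I\end{bmatrix}=P_k(s)\begin{bmatrix}w\\ u\\ V\end{bmatrix},\qquad I_{\rm net}=-I-C_kpV.\tag{2}$$
The vectors $w$, $z$ and $y$ are the disturbance, the performance output and the measurement. The scalar $I$ is the current drawn from the PCC by the converter branch and the local load. Performance weights are included in $P_k$. We denote its blocks by $P_{zw},P_{IV}$, and so on. For several DGUs, the same symbols denote block-diagonal matrices.

**Assumption 1.** There is $g>0$ such that, for every type, $\operatorname{Re}P_{IV}\ge g$ on $\overline{\mathbb C}_+$. Moreover, $P_{yu}$ is strictly proper.

**Assumption 2.** The output $z$ contains $u$. The disturbance $w$ contains a sensor noise $n$, with $P_{yn}=\mathbb I$ and $P_{In}=0$.

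Model (1) satisfies Assumption 1 with $g=G$. Any positive weights on $u$ and $n$ can be absorbed by rescaling $u$ and $y$.

An *ImG* $\mathcal N$ is a finite connected graph. Some nodes are PCCs, each with a DGU of one of the $m$ types and possibly an additional shunt capacitor. Every other node has a positive shunt capacitance. Each edge is a dynamic line with impedance $R+Lp$, where $R,L>0$.

The uncontrolled ImG is asymptotically stable. Indeed, for a mode with $\operatorname{Re}s\ge0$, the power balance forces all PCC voltages and line currents to vanish, and then the remaining states vanish too. The same argument with grounded PCCs shows that the admittance matrix $Y(p)$ seen from the PCCs has no poles in $\overline{\mathbb C}_+$, where $\operatorname{He}Y\ge0$. Define
$$H=\operatorname{diag}(C_kp)+P_{IV},\qquad X=(Y(p)+H)^{-1}.$$
Then $\|X\|\le1/g$ on $\overline{\mathbb C}_+$. Eliminating $V$ gives the plant
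$$P^X_{\alpha\beta}=P_{\alpha\beta}-P_{\alpha V}XP_{I\beta},\qquad \alpha\in\{z,y\},\ \beta\in\{w,u\}.$$

A *controller* $u=Ky$ is a proper, finite-dimensional real LTI system acting on the $d$ and $q$ components. It is *decentralized* if each DGU uses only its own measurement, and *balanced* if it is complex-linear. For unbalanced controllers we use *doubled* transfer matrices, which act on a signal and its conjugate. They are unitarily equivalent to the real $dq$ transfer matrices, and a complex-linear $F$ becomes $\operatorname{diag}(F,F^\#)$.

Since the plant is stable, $K$ stabilizes it if and only if $Q=K(\mathbb I-P^X_{yu}K)^{-1}$ is stable. The map from $w$ to $z$ is then
$$\Phi=P^X_{zw}+P^X_{zu}QP^X_{yw}.\tag{3}$$
By Assumption 2, $Q$ is a block of $\Phi$. Hence $\|Q\|\le\|\Phi\|$, a fact used throughout. We set $J(\mathcal N,K)=\|\Phi\|_\infty$ if $K$ is stabilizing, and $J=\infty$ otherwise.

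### 2.2 Changing the network at a fixed frequency

Fix $s\in\overline{\mathbb C}_+$ and a matrix $X$ with $\|X\|\le1/g$. A controller has *parameter $Q$ at $X$* if it imposes the relation $u=Q(y-P^X_{yu}u)$. We then say that the loop is *well posed at $X$*, and call the norm of (3) its *gain*.

Let $X'$ be another such matrix and put $D=P^{X'}_{yu}-P^X_{yu}$. The same controller is well posed at $X'$ if and only if $\mathbb I-DQ$ is invertible, or equivalently if $w=0$ forces $u=0$. Its parameter $Q'$ at $X'$ then satisfies
$$Q'=Q(\mathbb I-DQ)^{-1}=Q+Q'DQ,\qquad(\mathbb I-DQ)^{-1}=\mathbb I+DQ'.\tag{4}$$

**Remark 1 (continuity).** By (4), a bound on $Q$ and $Q'$ gives a bound on $(\mathbb I-DQ)^{-1}$. A Neumann series then shows that perturbing $X'$, $Q$ and the matrices $P_k(s)$ by a small amount $\eta$ preserves well-posedness at $X'$, and changes the parameter and gain there by $O(\eta)$. The constants depend only on that bound and on the DGU types. They do not depend on $s$ or on the number of DGUs. The case $X'=X$ is included.

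We also describe networks through the waves $b=V+I_{\rm net}$ and $a=V-I_{\rm net}$. The relation $I_{\rm net}=YV$ reads $a=\Delta b$, where the scattering matrix $\Delta=(\mathbb I-Y)(\mathbb I+Y)^{-1}$ is a contraction. For any contraction $\Delta$, the relation $a=\Delta b$ corresponds to
$$X(\Delta)=(\mathbb I+\Delta)(\mathbb I-S\Delta)^{-1}(\mathbb I+H)^{-1},\qquad S=(\mathbb I+H)^{-1}(\mathbb I-H).$$
We have $\|X(\Delta)\|\le1/g$ and $X(-\mathbb I)=0$. Since $\|S\|<1$, the map $X(\Delta)$ is Lipschitz in $\Delta$, uniformly for $s$ in bounded sets. We write "at $\Delta$" for "at $X(\Delta)$".

## 3 Design of worst-case optimal controllers

We compare the levels
$$\gamma_{\rm ind}=\inf_{K_1,\dots,K_m}\ \sup_{\mathcal N}J(\mathcal N,K),\qquad \gamma_{\rm dec}=\sup_{\mathcal N}\ \inf_{K\text{ decentralized}}J(\mathcal N,K).\tag{5}$$
In the first, every DGU of type $k$ receives the controller $K_k$. In the second, each DGU has its own controller, of any order, chosen with full knowledge of $\mathcal N$. Clearly $\gamma_{\rm dec}\le\gamma_{\rm ind}$. The choice $K=0$ shows that both are finite.

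### 3.1 Local conditions implying ImG performance

Describe the controller of type $k$ by its parameter $Q_k$ at $X=0$, so that
$$u=Q_k(P_{yw}w+P_{yV}V).\tag{6}$$

**Problem 1.** Given $\gamma$, find $Q_1,\dots,Q_m\in H_\infty$ and numbers $\lambda(\omega)>0$ such that, for almost every $\omega\in\mathbb R$ and each type, equations (2) and (6) at $s=\mathrm i\omega$ imply
$$\|z\|^2-\gamma^2\|w\|^2\le\lambda(\omega)\operatorname{Re}(\bar VI)\qquad\text{for all }w,V.\tag{7}$$

Let $\gamma_{\rm loc}$ be the infimum of the feasible levels $\gamma$. Problem 1 contains no network. For fixed $\lambda$, it splits into one convex problem per type.

**Proposition 1.** *Let $Q_1,\dots,Q_m$ solve Problem 1.*

*(i) For any number of DGUs, any $s\in\mathbb C_+$ and any matrix $Y$ with $\operatorname{He}Y\ge0$, the loop is well posed at $X=(Y+P_{IV}(s))^{-1}$, with gain at most $\gamma$.*

*(ii) For every $\varepsilon>0$, there are finite-dimensional balanced controllers $K_1,\dots,K_m$ with $J\le\gamma+\varepsilon$ on every ImG. Hence $\gamma_{\rm ind}\le\gamma_{\rm loc}$.*

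*Proof.* (i) Substituting (6) in (2) gives $z=A_{zw}w+A_{zV}V$ and $I=A_{Iw}w+A_{IV}V$, with coefficients in $H_\infty$. Setting $w=0$ in (7) shows that the diagonal matrix $A_{IV}$ has nonnegative real part almost everywhere on the axis, and therefore in $\mathbb C_+$.

Let $Y$ be constant with $\operatorname{He}Y>0$. The relation $I=-YV$ then gives a well-posed loop with
$$\Phi=A_{zw}-A_{zV}(Y+A_{IV})^{-1}A_{Iw}\in H_\infty.$$
Summing (7) over the DGUs yields $\|\Phi\|\le\gamma$ almost everywhere on the axis, and hence in $\mathbb C_+$. Remark 1 extends the conclusion to $\operatorname{He}Y\ge0$.

(ii) For $0<\tau<1$, the function $\phi(s)=(s+\tau)/(1+\tau s)$ maps $\overline{\mathbb C}_+\cup\{\infty\}$ onto a compact subset of $\mathbb C_+$. Therefore $Q_k\circ\phi$ can be approximated uniformly by stable rational matrices $\tilde Q_k$. Also, $P_k\circ\phi\to P_k$ uniformly as $\tau\to0$.

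Given an ImG and $s\in\mathbb C_+$, apply (i) at the point $\phi(s)$ with the matrix $Y(p)+\operatorname{diag}(C_kp)$. By Remark 1, if $\tau$ and the approximation error are small, the parameters $\tilde Q_k$ give a well-posed loop at $s$ with gain at most $\gamma+\varepsilon$. The accuracy required is independent of $s$ and of the ImG.

Set $K_k=(\mathbb I+\tilde Q_kP_{yu})^{-1}\tilde Q_k$. On every ImG, the resulting matrix $Q$ in (3) is rational and bounded in $\mathbb C_+$. It is therefore stable, and $J\le\gamma+\varepsilon$. ∎

The next proposition is a converse at a single frequency.

**Proposition 2.** *Fix $s=\mathrm i\omega$ and matrices $Q_1,\dots,Q_m$, and take one DGU of each type. Suppose that the loop is well posed with gain at most $\gamma$ at every $m\times m$ contraction $\Delta$. Then, for each $\gamma'>\gamma$, inequality (7) holds at level $\gamma'$ for some $\lambda>0$.*

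*Proof.* Consider the Hermitian forms $f_1=\|z\|^2-\gamma'^2\|w\|^2$ and $f_2=-\operatorname{Re}V^*I$ in the variable $(w,V)$. On the axis the capacitors are lossless, so $4f_2=\|b\|^2-\|a\|^2$. If $f_2\ge0$, then $a=\Delta b$ for a contraction $\Delta$. The hypothesis then gives $f_1<0$, unless $(w,V)=0$.

By the Toeplitz–Hausdorff theorem, the image of the unit sphere under $(f_1,f_2)$ is compact and convex. It misses the closed positive quadrant, so $\alpha_1f_1+\alpha_2f_2<0$ on the sphere for some $\alpha_1,\alpha_2\ge0$. By strictness, both can be taken positive. Put $\lambda=\alpha_2/\alpha_1$ and set the variables of all DGUs but one to zero. ∎

### 3.2 Optimality of line-independent design

**Theorem 1.** *Under Assumptions 1 and 2, for the ImGs and LTI controllers of Section 2,*
$$\gamma_{\rm dec}=\gamma_{\rm ind}=\gamma_{\rm loc}.$$
*In particular, for every $\gamma<\gamma_{\rm ind}$ there is a single ImG on which no decentralized controller achieves $J\le\gamma$.*

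In view of Proposition 1, only $\gamma_{\rm loc}\le\gamma_{\rm dec}$ remains to be shown. This is done in the Appendix.

**Remark 2.** The theorem covers every intermediate use of network data, such as knowledge of adjacent lines. Proposition 1 uses the network only through $\operatorname{He}Y\ge0$. Its guarantee therefore extends to other balanced passive networks, including the quasi-stationary lines of [1].

**Remark 3.** Large capacitors at the PCCs make $X(s)$ arbitrarily small for $s\in\mathbb C_+$. By Remark 1, a line-independent controller with finite worst-case cost must have a bounded parameter at $X=0$. This excludes the pure voltage integrators of [1]. Under Assumption 2, voltage accuracy is obtained through large weights instead.

### 3.3 PnP operations

The controllers of Proposition 1 are computed once for the list of types. When a DGU of a listed type is plugged in or out, or a line trips, each resulting island that contains a DGU is again an ImG. Stability and the bound on $J$ thus hold without retuning. By Theorem 1, no protocol that retunes decentralized LTI controllers after such events can guarantee a level below $\gamma_{\rm ind}$.

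## 4 The price of decentralization

Consider identical DGUs (1) and the cost $\kappa^2\|V\|_{L^2}^2+\|u\|_{L^2}^2$, summed over the ImG. For a load profile $I_L\in L^2(\mathbb R)$, the *clairvoyant cost* is the minimum over all $u\in L^2(\mathbb R)$. It assumes knowledge of the network and of all future loads.

The *competitive ratio* $\rho(\mathcal N,K)$ is the supremum, over $I_L\ne0$, of the closed-loop cost divided by the clairvoyant cost. It is infinite if $K$ is not stabilizing. Define $\rho_{\rm ind}$ and $\rho_{\rm dec}$ as in (5).

Controllers may measure $V$ and $I_t$. With $Z=R_t+L_tp$, the current $I_t=(u-V)/Z$ is the output of a stable filter driven by $u$ and $V$. It is therefore enough to consider feedback from $V$.

**Theorem 2.** *Fix $R_t,L_t,C_t,G>0$.*

*(i) For every $\kappa>0$, $\rho_{\rm ind}=\rho_{\rm dec}$. As $\kappa\to\infty$,*
$$\rho_{\rm ind}=\rho_{\rm dec}=\Big(\frac{16}{\pi^4}+o(1)\Big)\log^2\kappa .$$

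*(ii) For every $\kappa>0$, $\varepsilon>0$ and ImG, some centralized finite-dimensional controller has $\rho\le4+2\sqrt2+\varepsilon$.*

*Proof.* **Reduction to a scalar problem.** Put $\mathcal P=\kappa X/Z$, and in this proof write the feedback as $u=-K\kappa V$. We have $\kappa V=\mathcal Pu+e$, where $e=-\kappa XI_L$. At each frequency $e$ is arbitrary, since $X$ is invertible, and the clairvoyant cost is $e^*(\mathbb I+\mathcal P\mathcal P^*)^{-1}e$. Hence, with doubled matrices if necessary,
$$\rho=\left\|\begin{bmatrix}\mathbb I\\-K\end{bmatrix}(\mathbb I+\mathcal PK)^{-1}\begin{bmatrix}\mathbb I&\mathcal P\end{bmatrix}\right\|_\infty^2 .\tag{8}$$
This is $J^2$ for the type
$$w=(n,v),\qquad y=\kappa V+n,\qquad z=(y,u),\qquad I=(G+1/Z)V-(u+v)/Z.$$
Assumptions 1 and 2 hold, so Theorem 1 gives $\rho_{\rm ind}=\rho_{\rm dec}=\gamma_{\rm loc}^2$.

Use the variable $\xi=Z/R_t$, for which $\operatorname{Re}\xi\ge1$, and let $\varphi=\arg\xi$. Denote the chordal distance on the Riemann sphere by
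$$\chi(x,x')=\frac{|x-x'|}{\sqrt{(1+|x|^2)(1+|x'|^2)}}.$$
For scalars, the matrix in (8) has norm $1/\chi(-K,1/\mathcal P)$. Let $X=(Y+P_{IV})^{-1}$, with $Y$ ranging over $\overline{\mathbb C}_+\cup\{\infty\}$. Then $1/\mathcal P$ ranges over
$$\Sigma(\xi)=\frac{1+R_tG\xi}{\kappa}+\mathcal H_\varphi,\qquad\mathcal H_\varphi=\{x:\operatorname{Re}(xe^{-\mathrm i\varphi})\ge0\}\cup\{\infty\}.$$
The parameter at $X=0$ is $-K$. By Propositions 1(i) and 2, $1/\gamma_{\rm loc}$ is the supremum of the numbers $d$ for which some bounded analytic $K$ satisfies
$$\chi(-K(\xi),\Sigma(\xi))\ge d\qquad(\operatorname{Re}\xi>1).\tag{9}$$
The set $\mathcal H_\varphi$ is a hemisphere. If $-K$ lies outside it, at chordal distance $d_0\le1/\sqrt2$, stereographic projection gives
$$d_0\sqrt{1-d_0^2}=\frac{\operatorname{Re}(Ke^{-\mathrm i\varphi})}{1+|K|^2}.\tag{10}$$

**Upper bound on $\gamma_{\rm loc}$.** Fix a small $\eta>0$ and take
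$$K(\xi)=\tan\Big(\eta+\alpha\log\frac{\xi}{1+\xi/\Lambda}\Big),\qquad\Lambda=\kappa^{1+2\eta},\quad\alpha=\frac{\pi/2-2\eta}{\log\Lambda}.$$
Write the argument of the tangent as $x_1+\mathrm ix_2$. The modulus of $\xi/(1+\xi/\Lambda)$ lies in $[1/2,\Lambda]$. For large $\kappa$, we therefore have $\eta/2\le x_1\le\pi/2-\eta$ and $|K|\le\cot\eta$.

If $|\xi|\ge\kappa^{1+\eta}$, all points of $\Sigma(\xi)$ have modulus at least $R_tG\kappa^\eta$. The distance in (9) is then at least $\sin\eta-o(1)$.

If $|\xi|\le\kappa^{1+\eta}$, then $x_2=(1+o(1))\alpha\varphi$ uniformly. For large $\kappa$ we also have $\sin2x_1\ge\pi\alpha$. Hence
$$\frac{2\operatorname{Re}(Ke^{-\mathrm i\varphi})}{1+|K|^2}=\frac{\cos\varphi\sin2x_1+\sin\varphi\sinh2x_2}{\cosh2x_2}\ge(1-o(1))\,\pi\alpha\Big(\cos\varphi+\frac{2\varphi}{\pi}\sin\varphi\Big).$$
The last bracket is at least one, because $\tan(|\varphi|/2)\le2|\varphi|/\pi$ for $|\varphi|\le\pi/2$. Since $\Sigma(\xi)\subset\mathcal H_\varphi$, formula (10) gives (9) with $d=(1-o(1))\pi\alpha/2$. As $\eta$ is arbitrary, $\gamma_{\rm loc}\le(4/\pi^2+o(1))\log\kappa$.

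**Lower bound on $\gamma_{\rm loc}$.** Let $K$ satisfy (9). We must show that $d\le(\pi^2/4+o(1))/\log\kappa$, so we may assume $d\ge1/\log\kappa$. Now set $\Lambda=\kappa/\log^2\kappa$ and $\alpha=\pi/(2\log\Lambda)$.

For $|\xi|\le\Lambda$, the set $\Sigma(\xi)$ is a translate of $\mathcal H_\varphi$ by $O(\log^{-2}\kappa)$. Thus $\chi(-K,\mathcal H_\varphi)\ge d'$, where $d'=(1-o(1))d$ and $d'\le1/\sqrt2$. With $\beta=d'\sqrt{1-d'^2}$, formula (10) gives
$$\operatorname{Re}(Ke^{-\mathrm i\varphi})\ge\beta(1+|K|^2),\qquad\text{and hence}\quad|K|\le1/\beta .$$
Introduce the analytic weight
$$W(\xi)=\tfrac12\big(\cosh\pi\alpha+\cos(2\alpha\log\xi)\big).$$
With $x=\alpha\log|\xi|\in[0,\pi/2]$ and $\beta_0=\frac12\sinh\pi\alpha$, we have $\operatorname{Re}W\ge\cos^2x$ and $|\operatorname{Im}W|\le2\beta_0\sin x\cos x$. Completing the square in $|K|$ yields
$$\operatorname{Re}(Ke^{-\mathrm i\varphi}W)\ge\beta\cos^2x-\frac{\beta_0^2}{\beta}\sin^2x.\tag{11}$$

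Apply Cauchy's theorem to the bounded function $KW/\xi$ on $\{\operatorname{Re}\xi>1,\ |\xi|<\Lambda\}$. On the arc, $|W|\le\sinh^2(\pi\alpha/2)$. The integral along the chord $\xi=1+\mathrm i\nu$ therefore satisfies
$$\Big|\int Ke^{-\mathrm i\varphi}W\,\frac{\mathrm d\nu}{|\xi|}\Big|\le\frac\pi\beta\sinh^2\frac{\pi\alpha}2 .\tag{12}$$
On each half of the chord, $|\mathrm d\nu|/|\xi|=\mathrm dx/(\alpha\sqrt{1-e^{-2x/\alpha}})$. This density is decreasing and at least $1/\alpha$. Over the whole chord, the integral of $\cos^2x$ is thus at least $\pi/(2\alpha)$, and at least the integral of $\sin^2x$.

If $\beta>\beta_0$, then (11) and (12) give
$$\beta^2\le\beta_0^2+2\alpha\sinh^2(\pi\alpha/2)=(1+o(1))(\pi\alpha/2)^2 .$$
The same bound is trivial if $\beta\le\beta_0$. It follows that $d\le(\pi^2/4+o(1))/\log\kappa$, which proves (i).

**Centralized control.** Since $\operatorname{He}X>0$ on $\overline{\mathbb C}_+$, the principal square root $X^{1/2}$ is analytic there, with numerical range in the sector $|\arg|\le\pi/4$ [19]. It is bounded, because
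$$X^{1/2}=\frac1\pi\int_0^\infty t^{-1/2}X(t\mathbb I+X)^{-1}\mathrm dt,\qquad \|X(t\mathbb I+X)^{-1}\|\le\min(1,\|X\|/t).$$
Hence $B=(\kappa/Z)^{1/2}X^{1/2}$ satisfies $B^2=\mathcal P$ and $\operatorname{He}B\ge0$, and $B\to0$ as $s\to\infty$.

Let $c=1+\sqrt2$ and $k(t)=(t+c)/(ct+1)$. This is the classical loop-shaping controller for a double integrator [18], written in the reciprocal variable. With $K=k(B)$, the matrix in (8) equals $\Psi(B)$, where
$$\Psi(t)=\frac{1}{(t+1)(t^2+\sqrt2\,t+1)}\begin{bmatrix}ct+1\\-t-c\end{bmatrix}\begin{bmatrix}1&t^2\end{bmatrix}.$$
The function $\Psi$ is stable and proper, and $\|\Psi\|^2=1+c^2=4+2\sqrt2$ on the imaginary axis. The matrix form of von Neumann's inequality [20] states that $\|\Psi(B)\|\le\|\Psi\|_\infty$ whenever $\operatorname{He}B\ge0$.

Finally, $k(B(s))$ is analytic in $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. It is therefore a uniform limit of stable rational matrices, and Remark 1 gives (ii). ∎

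## 5 Conclusions

For strictly passive DGU hardware and local $H_\infty$ specifications with sensor noise and control penalty, line-independent design attains the optimal worst-case level of decentralized LTI control over networks of RL lines and shunt capacitors. For DGUs with RLC filters, this reduction gives the sharp asymptotic price of decentralization. It remains open whether the equality holds for networks of RL lines only, how large the extremal networks must be, and what nonlinear controllers can gain.

## Appendix A. Proof of Theorem 1

We build an ImG in which a few collective modes see many different lossless terminations. The modes are spread over so many DGUs that, for any assignment of controllers, most of them respond as if all DGUs of a type shared one averaged controller. This averaged controller must then cope with every termination.

### A.1 Preliminary results

Let $\mathcal U$ be the compact set of complex symmetric unitary $m\times m$ matrices. Put $\mathcal S=\{\zeta U:|\zeta|\le1,\ U\in\mathcal U\}$.

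**Proposition 3.** *Each $U\in\mathcal U$ is diagonalized by a real orthogonal matrix. If $\|a\|\le\|b\|$, then $a=\Delta b$ for some $\Delta\in\mathcal S$.*

*Proof.* The real and imaginary parts of $U$ are commuting real symmetric matrices, which gives the first claim. For the second, it suffices to treat unit vectors. Choose a unitary $W$ with $Wb=e_1$, and put $c=\overline Wa$. Let $O$ be a real symmetric orthogonal matrix with first column $(|c_j|)_j$, for instance a Householder reflection. Let $\Psi$ be a diagonal unitary matrix with $\Psi_{11}\Psi_{jj}|c_j|=c_j$. Then $U=W^T\Psi O\Psi W$ belongs to $\mathcal U$, and $Ub=W^Tc=a$. ∎

**Proposition 4.** *Let $\mathcal L$ be the Laplacian of a connected weighted graph on the PCCs. Fix a compact subset of $\overline{\mathbb C}_+\setminus\{0\}$ and a tolerance. For all sufficiently large $\ell$, there is an ImG whose scattering matrix is within this tolerance of*
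$$e^{-2\ell p}\,e^{-\mathcal L/p}\tag{13}$$
*for all $p$ in the compact set.*

*Proof.* Attach to each PCC a chain of $j$ new nodes, and let $h=\ell/j$. Each link of a chain has inductance $h$, and each new node has capacitance $h$. Whenever $\mathcal L_{ii'}<0$, join the corresponding new nodes of chains $i$ and $i'$ by inductances $\ell/(h|\mathcal L_{ii'}|)$. Give every line a resistance equal to $\tau>0$ times its inductance.

Diagonalizing $\mathcal L$ splits this network into scalar ladders. For an eigenvalue $\alpha$, put $\theta=(1+\alpha/(\ell p^2))^{1/2}$. When $\tau=0$, the input voltage and current are proportional to
$$\left(\begin{bmatrix}1&hp\\0&1\end{bmatrix}\begin{bmatrix}1&0\\hp\theta^2&1\end{bmatrix}\right)^{j}\begin{bmatrix}1\\0\end{bmatrix}\ \longrightarrow\ \begin{bmatrix}\cosh\ell p\theta\\ \theta\sinh\ell p\theta\end{bmatrix}\qquad(j\to\infty),$$
uniformly on the compact set. The limiting reflection coefficient is
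$$\frac{(1-\theta)+(1+\theta)e^{-2\ell p\theta}}{(1+\theta)+(1-\theta)e^{-2\ell p\theta}}.$$
Since $\theta=1+O(1/\ell)$ and $2\ell p\theta=2\ell p+\alpha/p+O(1/\ell)$, this equals $e^{-2\ell p-\alpha/p}+O(1/\ell)$. Choose $\ell$ large, then $j$ large, and then $\tau$ small. ∎

### A.2 Proof of Theorem 1

Fix $\gamma>\gamma_{\rm dec}$, so that every ImG has a decentralized controller with $J\le\gamma$. We show that Problem 1 is feasible at every level above $\gamma$. Put $\Gamma=\gamma+1$ and $p_\pm=s\pm\mathrm i\omega_0$. In doubled form, a network enters through the pair of scattering matrices $(\Delta(p_+),\Delta(p_-))$.

Fix $\varepsilon\in(0,1)$. By Remark 1, there is $\eta>0$ with the following property for all $s\in\overline{\mathbb C}_+$ with $|s|\le3/\varepsilon$. If a loop has gain at most $\gamma+2$, then replacing its scattering matrices by contractions within distance $\eta$ preserves well-posedness and raises the gain by at most $\varepsilon$.

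**Step 1: a finite family of tests.** The ratio $(\omega+\omega_0)/(\omega-\omega_0)$ is defined and irrational for all but countably many $\omega$. Choose a compact set $E\subset[-1/\varepsilon,1/\varepsilon]$ of such frequencies whose complement in this interval has measure less than $\varepsilon$.

Let $s=\mathrm i\omega$ with $\omega\in E$. By Kronecker's theorem, the curve $\alpha\mapsto(e^{-\alpha/p_+},e^{-\alpha/p_-})$, $\alpha\in\mathbb R$, is dense in the torus. By Proposition 3, for each $U\in\mathcal U$ there is thus a real symmetric matrix $A$ with
$$\|e^{-A/p_+}-U\|<\eta,\qquad\|e^{-A/p_-}-\mathbb I\|<\eta.\tag{14}$$
By continuity and compactness, we can choose

- a finite set $\mathcal A$ of real symmetric matrices;
- a finite union of closed intervals $F\subset[-2/\varepsilon,2/\varepsilon]\setminus\{\pm\omega_0\}$, containing $E$ in its interior;
- a number $0<\sigma\le\min\{\varepsilon,\operatorname{dist}(E,\mathbb R\setminus F)\}$,

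such that, for every $U\in\mathcal U$ and every $s$ in $\mathcal T=[0,\sigma]+\mathrm iF$, some $A\in\mathcal A$ satisfies (14). We work on the comb-shaped compact set
$$\mathcal D=\mathcal T\cup\big([\sigma,2/\varepsilon]+\mathrm i[-2/\varepsilon,2/\varepsilon]\big),$$
on which $p_\pm\ne0$.

**Step 2: the network.** Let $A_1,\dots,A_M$ list each element of $\mathcal A$ exactly $t$ times. The integer $t$ will be fixed in Step 3, independently of the numbers $c$ and $\ell$ below.

For each $x\in\{\pm1\}^M$, take a *cell* consisting of one DGU of each type. With $x_0=1$, define orthonormal vectors $r_\mu(x)=2^{-M/2}x_\mu$ for $\mu=0,\dots,M$. Let $\Pi$ be the orthogonal projection onto the all-ones vector of $\mathbb R^{m2^M}$, and set
$$\mathcal L=c(\mathbb I-\Pi)+\sum_{\mu=1}^Mr_\mu r_\mu^T\otimes A_\mu,\qquad c>mM\max_\mu\|A_\mu\|.$$
This symmetric matrix has zero row sums and negative off-diagonal entries. It is therefore the Laplacian of a connected graph.

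Put $\delta(p)=e^{-2\ell p-c/p}$ and $A_0=-c\mathbf 1\mathbf 1^T/m$. The contraction (13) acts as $\delta(p)e^{-A_\mu/p}$ on $r_\mu\otimes\mathbb C^m$, and as $\delta(p)\mathbb I$ on the orthogonal complement of these spaces. Note that $|\delta(p)|\le e^{-2\ell\operatorname{Re}p}$, with equality on the imaginary axis.

Take the ImG given by Proposition 4 for the set $\{p_\pm:s\in\mathcal D\}$, and a decentralized controller $K$ with $J\le\gamma$ on it. If the tolerance is small, Remark 1 lets us replace the network by (13). The loop remains well posed on $\mathcal D$, with gain at most $\gamma+\varepsilon$. Its doubled parameter $\hat Q$ is analytic near $\mathcal D$, and $\|\hat Q\|\le\Gamma$ on $\mathcal D$.

**Step 3: averaging the controllers.** Compare (13) with the *reference* termination $\delta(p)\mathbb I$, under which the DGUs are decoupled. The corresponding matrix in (4) is
$$D=\sum_{\mu=0}^Mr_\mu r_\mu^T\otimes D_\mu,\qquad\|D_\mu\|\le c_1,$$
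where $c_1$ depends only on the types. If $u$ is supported on one cell and $t$ is large, then
$$\|Du\|\le c_1\sqrt{(M+1)2^{-M}}\,\|u\|\le\|u\|/(2\Gamma).$$

Let $s\in\mathcal D$ not be a pole of $K$. Suppose that $u$ and $n$ are supported on one cell and solve the reference loop, with all other disturbances zero. Then $u=\hat Q(n-Du)$, so $\|u\|\le2\Gamma\|n\|$. Because $K$ is decentralized, the reference loop is therefore well posed, with a parameter
$$Q=\operatorname{diag}(Q_x),\qquad\|Q_x\|\le2\Gamma .$$
Each $Q_x$ is block diagonal over the DGUs of its cell. Since $Q$ is meromorphic, this bound shows that it has no poles on $\mathcal D$. The identity $\hat Q=Q+\hat QDQ$ therefore holds throughout $\mathcal D$.

Let $Q_{\nu\mu}$ and $\hat Q_{\nu\mu}$ denote blocks with respect to the vectors $r_\mu$. Then
$$Q_{\nu\mu}=2^{-M}\sum_xx_\nu x_\mu Q_x .$$
All diagonal blocks equal the average $\bar Q=2^{-M}\sum_xQ_x$. The functions $x_\nu x_\mu$, $\nu<\mu$, are orthonormal for the uniform probability measure. Bessel's inequality gives
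$$\sum_\mu\sum_{\nu\ne\mu}\|Q_{\nu\mu}\|_F^2\le2\cdot2^{-M}\sum_x\|Q_x\|_F^2\le c_2,$$
where $c_2$ depends only on $\Gamma$ and the types.

Fix $s\in\mathcal D$ and $A\in\mathcal A$. For one of the $t$ indices $\mu\ge1$ with $A_\mu=A$, the inner sum is at most $c_2/t$. The $(\mu,\mu)$ block of $\hat Q=Q+\hat QDQ$ then reads
$$\hat Q_{\mu\mu}(\mathbb I-D_\mu\bar Q)=\bar Q+R,\qquad\|R\|\le\Gamma c_1\sqrt{c_2/t}.$$
It follows that $(\mathbb I+D_\mu\hat Q_{\mu\mu})(\mathbb I-D_\mu\bar Q)=\mathbb I+D_\mu R$. For large $t$, the matrix $\mathbb I-D_\mu\bar Q$ therefore has a uniformly bounded inverse, and
$$\bar Q(\mathbb I-D_\mu\bar Q)^{-1}=\hat Q_{\mu\mu}+O(t^{-1/2}).\tag{15}$$

The plant is block diagonal with respect to the spaces generated by the $r_\mu$ and their complement. Hence formula (3) for one cell, with termination $\delta(p)e^{-A/p}$ and parameter $\hat Q_{\mu\mu}$, gives a diagonal block of the full closed loop. Its norm is at most $\gamma+\varepsilon$.

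Now consider one cell whose controller has parameter $\bar Q$ at the reference termination. Fix $t$ so large that, by (15), its gain is at most $\gamma+2\varepsilon$ at each termination $\delta(p)e^{-A/p}$, $A\in\mathcal A$. By (14), for all $s\in\mathcal T$ and $U\in\mathcal U$, it is well posed with gain at most $\gamma+3\varepsilon$ at the pair $(\delta(p_+)U,\ \delta(p_-)\mathbb I)$.

For this pair, the conjugate component is still at the reference, so the matrix in (4) has the form $\operatorname{diag}(D^+,0)$. Let $q$ be the upper-left block of the doubled matrix $\bar Q$. Then $\mathbb I-D^+q$ is invertible, and the upper-left block of the new parameter is $q(\mathbb I-D^+q)^{-1}$.

We can thus drop the conjugate component and write $\delta=\delta(p_+)$. The function $q$ is analytic on $\mathcal D$, block diagonal over the types, and bounded by $2\Gamma$. The controller with parameter $q$ at $\Delta=\delta\mathbb I$ satisfies
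$$\text{gain}\le\gamma+3\varepsilon\quad\text{at }\Delta=\delta U,\qquad s\in\mathcal T,\ U\in\mathcal U.\tag{16}$$

**Step 4: lossy terminations.** For $\operatorname{Re}s\ge\sigma$ we have $|\delta|\le e^{-2\ell\sigma}$. Take $\ell$ large. By Remark 1, on this part of $\mathcal D$ the loop is then well posed at every $\Delta\in\delta\mathcal S$, with parameter bounded by $3\Gamma$.

Let $s\in\mathcal T$ and $U\in\mathcal U$. For the termination $\zeta\delta U$, the determinant $\det(\mathbb I-Dq)$ is analytic in $|\zeta|\le1$ and continuous in $s$. It has no zeros on $|\zeta|=1$, by (16), since there $\zeta U\in\mathcal U$. By the argument principle, its number of zeros in the disc is constant along horizontal segments of $\mathcal T$. This number is zero at $\operatorname{Re}s=\sigma$. The loop is therefore well posed on the whole disc, and the maximum principle extends (16) to all $\Delta\in\delta\mathcal S$.

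In particular, the parameter $q^0$ at $\Delta=0$ is analytic on $\mathcal D$, block diagonal, and bounded by $3\Gamma$. Since $|\delta|=1$ on the axis,
$$\text{gain}\le\gamma+3\varepsilon\quad\text{at every }\Delta\in\mathcal S,\qquad s\in\mathrm iF.\tag{17}$$

**Step 5: the limit $\varepsilon\to0$.** From (2),
$$V=(\mathbb I+H)^{-1}(a-P_{Iw}w-P_{Iu}u),\qquad b=2V-a.$$
The controlled cell is thus a map $(z,b)=T(s)(w,a)$, where $T$ is affine in $q^0$. It is analytic on $\mathcal D$ and bounded independently of $\varepsilon$.

Fix $\gamma'>\gamma$, a matrix $\Delta\in\mathcal S$, and a contraction $\Theta$ from the $z$-space to the $w$-space. Define
$$\psi(s)=\log\operatorname{spr}\big(\operatorname{diag}(\Theta/\gamma',\Delta)\,T(s)\big).$$
By Vesentini's theorem, the logarithm of the spectral radius of an analytic matrix function is subharmonic [21]. Also, $\psi\le c_3$ for some $c_3>0$ independent of $\varepsilon$.

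When $\gamma+3\varepsilon<\gamma'$, we have $\psi\le0$ on $\mathrm iF$. Otherwise there would be a nonzero solution of $w=\zeta\Theta z/\gamma'$ and $a=\zeta\Delta b$ with $|\zeta|<1$. But (17) forces $w=0$, and well-posedness then forces $a=0$.

Let $v$ be the Poisson integral in $\mathbb C_+$ of the indicator of $\mathrm i(\mathbb R\setminus E)$. We claim that $v\ge1/2$ on $\partial\mathcal D\setminus\mathrm iF$. There are two kinds of such points.

- If $0<\operatorname{Re}s\le\sigma$ and $\operatorname{dist}(\operatorname{Im}s,E)\ge\sigma$, an interval of the axis disjoint from $\mathrm iE$ subtends an angle of at least $\pi/2$ at $s$.
- If $|s|\ge2/\varepsilon$, the segment $\mathrm i[-1/\varepsilon,1/\varepsilon]$ subtends an angle of at most $\pi/2$ at $s$.

This proves the claim, and the maximum principle gives $\psi\le2c_3v$ in the interior of $\mathcal D$.

As $\varepsilon\to0$, $v\to0$ pointwise and $\mathcal D$ eventually contains each compact subset of $\mathbb C_+$. By Montel's theorem, a subsequence of the functions $q^0$ converges locally uniformly to a block-diagonal function in $H_\infty$. Take this limit as the parameter at $\Delta=0$ of a new controller. Its matrix $T$ satisfies
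$$\operatorname{spr}\big(\operatorname{diag}(\Theta/\gamma',\Delta)\,T(s)\big)\le1\tag{18}$$
for all $s\in\mathbb C_+$ and all $\gamma'$, $\Delta$, $\Theta$ as above.

**Step 6: a solution of Problem 1.** Fix $s\in\mathbb C_+$. Consider a solution of $(z,b)=T(s)(w,a)$ with $\|a\|\le r\|b\|$ for some $r<1$, and suppose that $\|z\|>\gamma\|w\|$. Choose $\gamma'>\gamma$ and $r'\in(r,1)$ with $\gamma'\|w\|\le r'\|z\|$.

Then $w=r'\Theta z/\gamma'$ for a contraction $\Theta$, and Proposition 3 gives $a=r'\Delta b$ with $\Delta\in\mathcal S$. The matrix in (18) thus has the eigenvalue $1/r'>1$, a contradiction. Hence $\|z\|\le\gamma\|w\|$. In particular, $w=0$ forces $u=0$.

The loop is therefore well posed with gain at most $\gamma$ at every strict contraction. By Remark 1, the same holds at every contraction. Taking $\Delta=-\mathbb I$ shows that the parameter at $X=0$ is a block-diagonal function $\operatorname{diag}(Q_1,\dots,Q_m)$, analytic in $\mathbb C_+$ and bounded by $\gamma$.

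By Fatou's theorem, this function has boundary values at almost every $\mathrm i\omega$. At each such point, Remark 1 shows that the loop is still well posed with gain at most $\gamma$ at every contraction. Proposition 2 now gives (7) at any level above $\gamma$.

Thus $\gamma_{\rm loc}\le\gamma$ for every $\gamma>\gamma_{\rm dec}$. Together with $\gamma_{\rm dec}\le\gamma_{\rm ind}\le\gamma_{\rm loc}$, this proves the theorem. ∎
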